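# THE RADIAL BANDWIDTH OF SOFTMAX ATTENTION: EXACT RECORD COSTS WITHOUT LOGIT BIASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prefix supplies keys and values to attention, but no per-record logit bias. We determine what this omission costs for one layer with scalar output whose queries fill a ball. Keys are arbitrary, so any attention gain is allowed. Such a layer is a low-pass filter in the logarithm of the query norm. With $N$ records per head and values of total size $B$, its cutoff at accuracy $\varepsilon$ is at most $\pi^{-1}\log N\,\log(B/\varepsilon)$ to leading order, for any number of heads. A matching construction then gives the least layer size for every Hölder target supported inside the ball. The constant in the exponent is exact, up to polynomial factors in size and an arbitrarily small relative change of tolerance. Among these targets, polynomial size suffices exactly for those that are uniformly Gevrey of order two along rays, while a cone with one radial kink costs $\exp\Theta(\varepsilon^{-1/2})$. For a fixed number $H$ of heads and a fixed value budget $B\ge2H$, the worst 1-Lipschitz target on the unit ball needs $\log N\sim\pi^2/(16H\varepsilon^2\log(1/\varepsilon))$ in every fixed dimension, whereas $O(\varepsilon^{-d})$ biased records suffice. Finally, for one cubic target in a two-head shared-record interface with optimized gain, confining records to the top value eigenspace raises the count from polynomial to $\exp\Theta(\varepsilon^{-4/3})$.

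## 1 INTRODUCTION

Soft prompts and prefixes steer a frozen Transformer by adding records to its attention memory (Lester et al., 2021; Li & Liang, 2021). Approximation theory suggests that this is efficient. In fixed dimension, polynomially many records approximate Lipschitz targets when queries lie on a sphere (Petrov et al., 2024) or carry a constant coordinate (Hsu & Lai, 2026). Both query sets meet each ray from the origin at most once.

Anonymous (2027) found exponential counts for queries that fill an interval. Their entropy-area bound shows that equal-weight records must be numerous if attention is to keep moving as the query grows. Their setting has a scalar query, two heads with coupled keys and values, the target $\tanh q$, and a gain forced to infinity. One additional readout gain reduces their count to two. This leaves a basic question: is the exponential cost an accident of that interface, and which targets pay it?

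We answer this for layers with free keys, free values, and any dimension and head count. The cost is real, and it is governed by how rapidly the target varies with the *norm* of the query. Directions are cheap, because large keys separate them. Norms are expensive, because scaling a query only changes the softmax temperature. A system of $N$ equally weighted states cannot resolve relative temperature changes much finer than $1/\log N$ unless its values are very large.

Our contributions are:

1. **A finite converse for every layer.** Along each ray, the output is nearly band-limited in $\log|q|$ (Theorem 1).
2. **The cost of each target.** For Hölder targets supported inside the ball, a construction matches the converse with the same constant. This also identifies the targets of polynomial cost (Theorem 2, Corollary 3).
3. **An exact exponent at fixed head count**, for the worst Lipschitz target (Theorem 4).
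4. **A polynomial-versus-exponential price for eigenspace restriction**, for a fixed cubic target with the gain optimized (Theorem 5).

## 2 THE COUNTED ATTENTION INTERFACE

A *layer* with $H$ heads and $N$ records per head is a function
$$G(q)=\sum_{h=1}^H\frac{\sum_{i=1}^N v_{hi}\,e^{\langle q,k_{hi}\rangle}}{\sum_{i=1}^N e^{\langle q,k_{hi}\rangle}},\qquad q,k_{hi}\in\mathbb R^d,\quad v_{hi}\in\mathbb R. \tag{1}$$
Repeated records are counted. The *value budget* is $B=\sum_h\max_i|v_{hi}|$, and the *size* is $\max\{H,N,\lceil B\rceil\}$. A layer is *$\varepsilon$-accurate* for $g$ if $|G-g|\le\varepsilon$ on the closed unit ball. Let $S_*(g,\varepsilon)$ be the least size of such a layer.

Linear query projections, attention gains and a scalar linear readout can be absorbed into (1). Our converses therefore cover soft prompts, prefixes and fixed caches read through any such frozen maps.

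Write $\|\cdot\|$ for the supremum norm. Let $\mathcal B_W$ be the space of bounded real functions on $\mathbb R$ with Fourier spectrum in $[-W,W]$. For a unit vector $u$, put $g_u(x)=g(e^xu)$. The *radial bandwidth* of $g$ is
$$W_g(\varepsilon)=\inf\Big\{W>0:\ \sup_{|u|=1}\operatorname{dist}(g_u,\mathcal B_W)\le\varepsilon\Big\},$$
with distance measured uniformly on $\mathbb R$. It is a property of the target alone.

We use two classical facts (Achieser, 1956).

- **Bernstein's inequality.** If $f\in\mathcal B_W$, then $f'\in\mathcal B_W$ and $\|f'\|\le W\|f\|$.
- **The Favard–Akhiezer–Krein bound.** If $\psi$ is bounded and $\psi^{(k-1)}$ is $M$-Lipschitz, some $f\in\mathcal B_W$ satisfies $\|\psi-f\|\le\pi M/(2W^k)$.

Logarithms are natural. Constants $c,C$ may change between lines.

## 3 SHARP COSTS FROM RADIAL BANDWIDTH

**Theorem 1 (Finite converse).** *Let $0<\eta<1$ and $\tau=\arctan\frac{(1-\eta)\pi}{\log(4N/\eta)}$. For every layer (1), every unit $u$ and every $W>0$, some $f\in\mathcal B_W$ satisfies*
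$$\|G_u-f\|\le\frac{4B}{\eta}(1+\tau W)\,e^{-\tau W}.$$

**Theorem 2 (Cost of each target).** *Let $g$ be Hölder continuous on $\mathbb R^d$ with compact support in the open unit ball, and let $0<\eta<1$. There is $C=C(d,g,\eta)$ such that the following hold for $0<\varepsilon\le1/2$.*

*(a) If an $\varepsilon$-accurate layer has $N$ records per head and budget at most $B$, where $B\ge1$, then*
$$(\log N+C)\big(\log(B/\varepsilon)+C\big)\ge(1-\eta)\,\pi\,W_g((1+\eta)\varepsilon).$$

*(b) If $n,b\ge2$ and $\log n\,\log b\ge(1+\eta)\pi W_g((1-\eta)\varepsilon)$, some $\varepsilon$-accurate layer has $N\le\varepsilon^{-C}n$ and $H,B\le\varepsilon^{-C}b$.*

*Consequently,*
$$(1-\eta)\sqrt{\pi W_g((1+\eta)\varepsilon)}-C\log\tfrac1\varepsilon\ \le\ \log S_*(g,\varepsilon)\ \le\ (1+\eta)\sqrt{\pi W_g((1-\eta)\varepsilon)}+C\log\tfrac1\varepsilon. \tag{2}$$

**Corollary 3 (Cheap and expensive targets).**

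*(a) For $g$ as in Theorem 2, $S_*(g,\varepsilon)$ is polynomially bounded in $1/\varepsilon$ if and only if every $g_u$ is smooth and, for some $C$,*
$$\sup_{|u|=1}\|g_u^{(k)}\|\le C^{k+1}(k!)^2\qquad(k\ge0). \tag{3}$$

*(b) For the cone $g(q)=\max\{a-|q|,0\}$ with $0<a<1$,*
$$\log S_*(g,\varepsilon)\sim\sqrt{\frac{\pi\beta a}{2\varepsilon}}\qquad(\varepsilon\to0).$$
*Here $\beta=0.2801\ldots$ is Bernstein's constant, the uniform distance on $\mathbb R$ from $|x|$ to the entire functions of exponential type at most one (Varga & Carpenter, 1985).*

Theorem 2 lets the head count grow. Fixing it makes records much more expensive. Let $N_H(\varepsilon,B)$ be the supremum, over 1-Lipschitz $g$ on the unit ball with $g(0)=0$, of the least $N$ in an $\varepsilon$-accurate layer with $H$ heads and budget at most $B$.

**Theorem 4 (Exact exponent at fixed head count).** *Fix $d,H\ge1$. Let $B=B(\varepsilon)\ge2H$ satisfy $\varepsilon\log B\to0$. Then, as $\varepsilon\to0$,*
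$$\log N_H(\varepsilon,B)\sim\frac{\pi^2}{16\,H\,\varepsilon^2\log(B/\varepsilon)}. \tag{4}$$
*If the targets are 1-Lipschitz on $\mathbb R^d$ and accuracy is required only on a fixed radial segment $\{su:a\le s\le b\}$, $0\le a<b$, the lower bound persists with the extra factor $b^2-a^2$.*

**Reading the theorems.** With logit biases, one head with $O(\varepsilon^{-d})$ records handles every 1-Lipschitz target: for large $M$, the logits $2M\langle q,z_i\rangle-M|z_i|^2$ select the nearest points of a net. Without biases, a Lipschitz cone already needs exponential size. By Theorem 2(a), a polynomial value budget forces $\log N\ge c/(\varepsilon\log(1/\varepsilon))$ for that cone, however many heads are used. Translating the query domain does not help, since every domain with interior contains a radial segment.

Table 1: Costs on the unit ball in fixed dimension.

| Target | Resources | Cost |
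|---|---|---|
| Any 1-Lipschitz | Logit biases, one head | $N=O(\varepsilon^{-d})$ |
| As in Theorem 2, satisfying (3) | No biases | $S_*=\varepsilon^{-O(1)}$ |
| Cone of radius $a$ | No biases | $\log S_*\sim\sqrt{\pi\beta a/(2\varepsilon)}$ |
| Worst 1-Lipschitz | No biases, fixed $H$ and $B\ge2H$ | $\log N\sim\pi^2/(16H\varepsilon^2\log(1/\varepsilon))$ |

### 3.1 Why norms cost records

At a query $su$, only logits within about $\log N$ of the maximum matter. Making $s$ complex rotates their exponentials, which cannot cancel until their phases spread by $\pi$. The output is therefore analytic and bounded in a sector of half-angle about $\pi/\log N$. In the variable $\log s$, that sector is a strip, and Theorem 1 follows.

With few heads a second constraint binds. Let $\Phi(s)$ be the sum of the heads' log partition functions along the ray. For one head, $\int_0^b s\Phi''(s)\,ds$ equals $\log N$ minus the attention entropy at $b$. Hence
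$$\int_0^\infty s\,\Phi''(s)\,ds\le H\log N. \tag{5}$$
This is the entropy-area bound of Anonymous (2027). They constrain $\Phi'$ through the tie between keys and values. We show that, with no tie at all, oscillation at frequency $\omega$ and amplitude of order $\varepsilon$ forces $\Phi''$ to average at least about $\omega^2/(2\log(B/\varepsilon))$.

### 3.2 Matching constructions

For Theorem 2, each head is a dilated Fermi function built from $N-1$ identical records and one exceptional record. Its Mellin transform decays no faster than the converse requires, so deconvolution recovers any band-limited profile. For Theorem 4, Gaussian multiplicities make attention a heat kernel, and the values undo the smoothing. The heads divide the radius into intervals of equal entropy cost. In both cases, a polynomial factor in $N$ assembles the separate rays into one layer.

## 4 THE PRICE OF EIGENSPACE RESTRICTION AT OPTIMIZED GAIN

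We now use the two-head maps of Anonymous (2027), without their anchor records. Fix a coupling $\kappa>0$. Records $(x_i,y_i)\in[-R,R]^2$ and a gain $m>0$ give
$$G(q)=\tfrac12\Big(\mathbb E_p[(1+\kappa)x-\kappa y]+\mathbb E_r[(1+\kappa)y-\kappa x]\Big),\qquad p_i\propto e^{mqx_i},\quad r_i\propto e^{mqy_i}.$$
The top eigenspace of the value map is the line $y=-x$, with eigenvalue $A=1+2\kappa$.

Let $N_{\rm free}(\varepsilon)$ be the least count that approximates $8+(q-2)^3$ within $\varepsilon$ on $[1,3]$, minimizing over the gain as well. Let $N_{\rm line}(\varepsilon)$ be the least count when all records lie on the eigenspace.

**Theorem 5 (Polynomial versus exponential).** *For every fixed $R\ge R_0(\kappa)$, as $\varepsilon\to0$,*
$$N_{\rm free}(\varepsilon)\le\varepsilon^{-O(1)},\qquad \log N_{\rm line}(\varepsilon)=\Theta(\varepsilon^{-4/3}).$$

On the line, the output is proportional to the derivative of a cumulant generating function. A pure quartic is not such a function, and approximating one forces a large gain. Unrestricted records produce the cubic through their values at logarithmic gain.

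## 5 RELATIONSHIP TO PRIOR WORK

**Prompt approximation.** The upper bounds of Petrov et al. (2024) and Hsu & Lai (2026) use query sets with no radial segment. Theorem 4 shows that polynomial rates cannot extend to domains with interior under a fixed head count and value budget. Our selection of directions by large keys follows the spherical kernels of Petrov et al. Hu et al. (2025) give length lower bounds for memorization, which is a different task.

**Counted records.** Anonymous (2027) is the closest work, and the source of the counting model and of (5). Raikova (2026) counts repeated keys needed to realize finite attention tables with scalar heads. Usami et al. (2026) prove that fusing heads can cost exponentially many atoms in the dimension, even with free masses. Both Anonymous and Usami et al. multiply the heads' partition functions, as we do in Appendix E. We know of no earlier target-by-target characterization for (1).

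**Analytic ingredients.** Štefankovič et al. (2009) construct cooling schedules of length about the square root of the log state count, an antecedent of the square in (4). Excluding partition-function zeros by aligning phases is standard (Barvinok, 2016). The strip estimate in Appendix A is essentially Akhiezer's (Achieser, 1956), and the inversion of convolution kernels is classical (Hirschman & Widder, 1955). Attali (2026) derives approximation limits from analyticity for shallow networks with constrained coefficients. Here the keys are unconstrained, and the record count itself sets the region of analyticity.

## 6 DISCUSSION, LIMITATIONS, AND CONCLUSION

**What the results say.** Record count and value size buy radial resolution only through the product of their logarithms. A per-record bias, or a constant query coordinate that emulates one, is therefore worth exponentially many records on ordinary targets.

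**Limitations.** The results concern one layer reading a fixed memory, and they exclude the query token's own record. Queries confined to a sphere about the origin, or to a hyperplane missing it, avoid the obstruction. The constructions for Theorems 2 and 4 need independently chosen keys and values in each head, and their keys are large. Constants hidden in polynomial factors depend on the dimension. Theorem 4 is a worst-case statement, and Theorem 5 treats one target. We make no claim about trained models.

**Conclusion.** For Hölder targets supported inside a ball of queries, radial bandwidth determines the size of a bias-free attention layer, including the leading constant in its exponent.

## GUIDE TO THE APPENDICES

Appendix A proves Theorem 1, and Appendix B supplies two counting lemmas. Appendices C, D, E and F prove Theorem 2, Corollary 3, Theorem 4 and Theorem 5, respectively. We use $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$.

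## A THE FINITE CONVERSE

**Step 1. Exclude zeros from a sector.** After cancelling a common factor, a head along the ray has denominator $Z(z)=\sum_je^{-zy_j}$, where $\min_jy_j=0$. Let $z=s+it$ with $s>0$ and $|t|\le s\tan\tau$.

Records with $sy_j>\log(4N/\eta)$ have total weight at most $\eta/4\le\eta Z(s)/4$. The phases $-ty_j$ of the others lie in an interval of length $(1-\eta)\pi$. Projecting onto its middle direction and using $\sin(\pi\eta/2)\ge\eta$ gives
$$|Z(z)|\ge\big(\eta(1-\eta/4)-\eta/4\big)Z(s)\ge\eta Z(s)/2.$$
The numerator has modulus at most $Z(s)\max_j|v_j|$. Summing over heads, $G_u$ extends analytically to $|\operatorname{Im}x|\le\tau$ with modulus at most $2B/\eta$.

**Step 2. Pass from the strip to bandwidth.** If $\tau W<1$, take $f=0$. Otherwise, the Poisson formula for the strip gives $G_u=\psi*P$, where $\psi=\operatorname{Re}G_u(\cdot+i\tau)$ and $\hat P(\xi)=\operatorname{sech}(\tau\xi)$.

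Let $r$ be the even function that equals $\hat P$ on $[W,\infty)$ and follows its tangent at $W$ on $[0,W]$. Since $\tau W\ge1$, $r$ is convex on $[0,\infty)$ and decreases to zero. By Pólya's criterion, $r=\hat P_1$ for a nonnegative $P_1$ of mass
$$r(0)\le2(1+\tau W)e^{-\tau W}.$$
Then $f=\psi*(P-P_1)$ belongs to $\mathcal B_W$, and $\|G_u-f\|\le(2B/\eta)\,r(0)$. ∎

## B TWO COUNTING LEMMAS

**Lemma 6 (Assembling rays).** *Let $g$ be $\alpha$-Hölder with constant $C_g$, $0<\alpha\le1$. Suppose each unit $u$ has a scalar-query layer $G^u$ with $|G^u(s)-g(su)|\le\varepsilon'$ on $[0,1]$. Suppose these layers share $H$, $N$ and their keys, and that all values in head $h$ are bounded by $B_h$. For $0<\theta<1$, there is an $(\varepsilon'+2C_g\theta^\alpha)$-accurate layer on $\mathbb R^d$ with $H$ heads, at most $(3/\theta)^dN$ records per head, and budget at most $\sum_hB_h$.*

*Proof.* Take a $\theta$-net $u_1,\dots,u_J$ of the sphere, with $J\le(3/\theta)^d$. Write $x_{hi}$ for the common scalar keys and $X=\max|x_{hi}|$. In head $h$, give record $(j,i)$ the key $(M+x_{hi})u_j$ and its value from $G^{u_j}$, where $M>X$.

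For $|q|\le1$, put $s=\max_j\langle q,u_j\rangle\ge|q|(1-\theta^2/2)$ and $r_j=s-\langle q,u_j\rangle$. The weight of record $(j,i)$ is proportional to $p_{hi}(s)e^{-(M+x_{hi})r_j}$, where $p_{hi}(s)$ is the scalar attention probability. For $r\ge0$,
$$|e^{-(M+x_{hi})r}-e^{-Mr}|\le Xre^{-(M-X)r}\le X/(M-X).$$
Also $\sum_je^{-Mr_j}\ge1$. Thus, uniformly in $q$ as $M\to\infty$,
$$G(q)=\sum_j\pi_jG^{u_j}(s)+o(1),\qquad \pi_j\propto e^{-Mr_j}.$$
Finally, $|su_j-q|^2=|q|^2-s^2+2sr_j\le\theta^2+2r_j$ and $\sum_j\pi_jr_j\le J/M$. By Jensen's inequality, the error is at most $\varepsilon'+C_g(\theta^2+2J/M)^{\alpha/2}+o(1)$. Take $M$ large. ∎

**Lemma 7 (Equal weights).** *Let $w>0$ be continuous on a compact interval $J$, with $\max w/\min w\le\Gamma$. Let $v$ be measurable with $|v|\le B$. If $\lambda,Q>0$, $0<\theta<1$ and $N\ge\lambda Q|J|\Gamma/\theta$, there are $y_i\in J$, independent of $v$, and $|v_i|\le B$ such that*
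$$\left|\frac{\sum_{i=1}^Nv_ie^{\lambda sy_i}}{\sum_{i=1}^Ne^{\lambda sy_i}}-\frac{\int_Jv(y)e^{\lambda sy}w(y)\,dy}{\int_Je^{\lambda sy}w(y)\,dy}\right|\le2B\theta\qquad(0\le s\le Q).$$

*Proof.* Cut $J$ into $N$ cells of equal $w$-mass. Each has length at most $\theta/(\lambda Q)$. Let $y_i$ be the left endpoint of cell $i$, and let $v_i$ be the $w$-average of $v$ there. The first ratio is the second with $e^{\lambda sy}$ replaced by $e^{\lambda sy_i}$ on cell $i$. This changes the normalized density by a factor in $[e^{-\theta},e^\theta]$, and $e^\theta-1\le2\theta$. ∎

## C THE COST OF EACH TARGET

**Step 1. Prove the converse.** Put
$$\Lambda_1=\log N+C,\qquad\Lambda_2=\log(B/\varepsilon)+C,\qquad W=(1+\eta)\Lambda_1\Lambda_2/\pi.$$
Apply Theorem 1 with $\eta/8$ in place of $\eta$. For large $C$ we have $\tau\ge(1-\eta/4)\pi/\Lambda_1$, so $\tau W\ge(1+\eta/2)\Lambda_2$. We obtain $f\in\mathcal B_W$ with
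$$\|G_u-f\|\le(32B/\eta)e^{-\Lambda_2}\le\eta\varepsilon/2.$$

We must cut off the region outside the ball, where $G$ is uncontrolled. Choose $\rho>0$ so that every $g_u$ vanishes on $[-2\rho,\infty)$, and let $j=\lceil\Lambda_2\rceil$. Consider the probability density proportional to $(\sin(ex/\rho)/x)^{2j}$. Its spectrum lies in $[-2je/\rho,2je/\rho]$. Its mass outside $[-\rho,\rho]$ is at most $e^{-j}$ for $j\ge2$, because
$$\int_{|y|>e}y^{-2j}dy=\frac{2e^{1-2j}}{2j-1},\qquad\int\Big(\frac{\sin y}{y}\Big)^{2j}dy\ge\frac4{3\sqrt j}.$$
Let $\chi$ be its convolution with $\mathbf 1_{(-\infty,-\rho]}$. Then $0\le\chi\le1$, with $\chi\ge1-e^{-j}$ for $x\le-2\rho$ and $\chi\le e^{-j}$ for $x\ge0$. Since $|G|\le B$,
$$|\chi f-g_u|\le|f-G_u|+\chi|G_u-g_u|+(1-\chi)|g_u|\le\frac{\eta\varepsilon}2+\varepsilon+\|g\|e^{-j}\le(1+\eta)\varepsilon.$$
Hence $W_g((1+\eta)\varepsilon)\le W+4e\Lambda_2/\rho$. Enlarging $C$ proves (a).

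**Step 2. Define the basic head.** Let $L=\log(N_0-1)$ for an integer $N_0$, and put
$$\phi(x)=\frac1{1+e^{L(e^x-1)}},\qquad K=-\phi'.$$
Take $N_0-1$ records with key $0$ and value $v$, and one with key $Le^{-y}$ and value $0$. At the query $s=e^x$, this head outputs $v\,\phi(x-y)$.

We claim that, for $L\ge L_0(\eta)$ and all real $\xi$,
$$|\hat K(\xi)|\ge c\,e^{-\pi|\xi|/L},\qquad|\hat K^{(j)}(\xi)|\le C\,e^{-(1-\eta/2)\pi|\xi|/L}\quad(j\le2), \tag{6}$$
with constants depending only on $\eta$.

**Step 3. Prove (6).** Rescale by setting
$$K_1(w)=\frac{K(w/L)}{L}=\frac{\zeta'(w)}{4\cosh^2(\zeta(w)/2)},\qquad\zeta(w)=L(e^{w/L}-1).$$
Then $\hat K(\xi)=\hat K_1(\xi/L)$. For large $L$, the only poles of $K_1$ in $|\operatorname{Im}w|\le2\pi$ are $w_\pm=L\log(1\pm i\pi/L)$. Their imaginary parts $\pm L\arctan(\pi/L)$ tend to $\pm\pi$. Also, $K_1$ decays at least exponentially at both ends of this strip.

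Fix $y$ with $|y|\le2\pi$ and $|y|\ne\pi$. The map $\zeta$ sends the line $\operatorname{Im}w=y$ onto the ray $-L+\varrho e^{iy/L}$, $\varrho>0$. Where $|\operatorname{Re}\zeta|\le1$ on this ray, $\operatorname{Im}\zeta=y+O(1/L)$. For large $L$ it follows that
$$2|\cosh(\zeta/2)|^2=\cosh\operatorname{Re}\zeta+\cos\operatorname{Im}\zeta\ge c_ye^{|\varrho-L|/2}.$$
Since $|w|\le L|\log(\varrho/L)|+2\pi$ and $|\zeta'(w)\,dw|=d\varrho$, we get
$$\int_{\operatorname{Im}w=y}(1+|w|^2)|K_1(w)|\,|dw|\le C_y,$$
uniformly in large $L$.

By symmetry, consider $\hat K_1(\nu)$ for $\nu\ge0$. Shifting the contour to $y=-(1-\eta/2)\pi$ crosses no pole and gives the upper bounds in (6).

Shifting to $y=-2\pi$ crosses $w_-$. The function $1/(1+e^{\zeta(w)})$ has residue $-1/(1-i\pi/L)$ there, and $K_1$ is minus its derivative. The residue of $K_1(w)e^{-i\nu w}$ therefore has modulus
$$\frac{\nu\,e^{-\nu L\arctan(\pi/L)}}{|1-i\pi/L|}\ge\frac\nu2e^{-\pi\nu}.$$
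Thus $|\hat K_1(\nu)|\ge\pi\nu e^{-\pi\nu}-Ce^{-2\pi\nu}\ge e^{-\pi\nu}$ beyond an absolute constant $\nu_0$.

As $L\to\infty$, the nonnegative function $K_1$ converges pointwise to $1/(4\cosh^2(w/2))$, and its mass tends to one. By Scheffé's lemma, $\hat K_1(\nu)$ converges uniformly to $\pi\nu/\sinh(\pi\nu)$. This is bounded away from zero on $[0,\nu_0]$, which completes (6).

**Step 4. Localize the target.** Let $\alpha$ be a Hölder exponent of $g$, and put $W=W_g((1-\eta)\varepsilon)+2$. The functions $g_u$ are uniformly $\alpha$-Hölder, so convolution with a band-limited kernel gives $W\le C\varepsilon^{-1/\alpha}$.

For each $u$, choose $f_u\in\mathcal B_{W-1}$ within $(1-7\eta/8)\varepsilon$ of $g_u$. Set
$$f(x)=\Big(\frac{\sin\delta x}{\delta x}\Big)^4\big(f_u(x)-g(0)\big),\qquad\delta=c\varepsilon.$$
The first factor lies between $\max\{0,1-\delta^2x^2\}$ and $1$. For $x\le0$ we have $|g_u(x)-g(0)|\le Ce^{\alpha x}$. Hence, for small $c$,
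$$f\in\mathcal B_W,\qquad\int(1+x^2)|f|\le C\varepsilon^{-3},\qquad\sup_{x\le0}|g(0)+f-g_u|\le(1-3\eta/4)\varepsilon.$$

**Step 5. Deconvolve.** Choose the least $N_0$ with $L\ge\max\{L_0,\log n\}$, so that $N_0\le Cn$. The function $\hat f/\hat K$ is $C^2$ and supported in $[-W,W]$. Let $f_0$ be its inverse transform, and put $\gamma=-f_0'$. Then $f=f_0*K=\gamma*\phi$.

By (6), $1/\hat K$ and its first two derivatives are at most $Ce^{(1+\eta)\pi W/L}\le Cb$ on $[-W,W]$. Therefore
$$(1+y^2)|\gamma(y)|\le\int\big(|\hat\gamma|+|\hat\gamma''|\big)\le D:=CW^2\varepsilon^{-3}b,$$
uniformly in $u$.

**Step 6. Count heads and records.** Split $\mathbb R$ into $H=\lceil4\pi D/(\eta\varepsilon)\rceil$ intervals $I_h$ of equal mass under $dy/(1+y^2)$. Fix $y_h\in I_h$ and put $v_h=\int_{I_h}\gamma$, so that $|v_h|\le\pi D/H$. Since $\phi$ is monotone with range in $[0,1]$,
$$\Big|f(x)-\sum_hv_h\phi(x-y_h)\Big|\le\frac{\pi D}H\sum_h\operatorname*{osc}_{y\in I_h}\phi(x-y)\le\frac{\eta\varepsilon}4.$$
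Use the heads of Step 2, and add $g(0)$ to all values of the first head. The resulting scalar layers have keys independent of $u$. Their error is at most $(1-\eta/2)\varepsilon$ on $(0,1]$, and also at $0$ by continuity.

Apply Lemma 6 with $\theta$ a small multiple of $\varepsilon^{1/\alpha}$. It multiplies $N_0$ by $\varepsilon^{-O(1)}$ and gives budget at most $\pi D+|g(0)|$. This proves (b).

For (2), use $N,B\le S_*$ in (a), and take $\log n=\log b=\log2+\sqrt{(1+\eta)\pi W_g((1-\eta)\varepsilon)}$ in (b). ∎

## D CHEAP AND EXPENSIVE TARGETS

**Step 1. Characterize polynomial size.** By (2), polynomial size is equivalent to $W_g(\varepsilon)=O(\log^2(1/\varepsilon))$. Equivalently,
$$\sup_u\operatorname{dist}(g_u,\mathcal B_W)\le Ce^{-c\sqrt W}. \tag{7}$$
If (3) holds, the Favard–Akhiezer–Krein bound with $k=\lfloor\sqrt{W/(eC)}\rfloor$ gives (7).

Conversely, choose $f_j\in\mathcal B_{j^2}$ within $2Ce^{-cj}$ of $g_u$. Apply Bernstein's inequality termwise to $g_u=f_1+\sum_{j\ge1}(f_{j+1}-f_j)$. This shows that $g_u$ is smooth and
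$$\|g_u^{(k)}\|\le C\sum_{j\ge1}j^{2k}e^{-cj}\le C_1^{k+1}(2k)!\le(4C_1)^{k+1}(k!)^2.$$

**Step 2. Evaluate the cone.** Here $g_u(x)=\frac a2|x-\log a|+r(x)$, where $r'$ is Lipschitz. Convolving $r$ with the even density proportional to $(\sin(Wx/4)/x)^4$ gives an entire function of type at most $W$ within $O(W^{-2})$ of $r$.

By scaling, $|x|$ has distance $\beta/W$ from the entire functions of type at most $W$. Any such real function at finite distance from $g_u$ is bounded, and so lies in $\mathcal B_W$. Therefore
$$\operatorname{dist}(g_u,\mathcal B_W)=\frac{a\beta}{2W}+O(W^{-2}),\qquad W_g(\varepsilon)\sim\frac{a\beta}{2\varepsilon}.$$
Insert this in (2), let $\varepsilon\to0$, and then let $\eta\to0$. ∎

## E THE EXACT EXPONENT AT FIXED HEAD COUNT

Put $\ell=\log(B/\varepsilon)$, so that $\ell\to\infty$ and $\varepsilon\ell\to0$. Fix $0<\eta<1$.

**Step 1. Force alternation.** Let $\Delta=2(1+\eta)\varepsilon$ and $\omega=\pi/\Delta$. Take the target $\psi(\langle q,u\rangle)$, where $\psi$ is the triangle wave with slopes $\pm1$ and extreme values $(-1)^j\Delta/2$ at $s_j=(j+\frac12)\Delta$. Accuracy on the segment gives
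$$(-1)^jG(s_ju)\ge\eta\varepsilon\qquad(s_j\in[a,b]).$$
Let $Z=e^\Phi$ be the product of the heads' denominators along the ray. Then $P(z)=Z(z)G(zu)$ is entire, and $|P(s+it)|\le BZ(s)$.

**Step 2. Convert alternation into curvature.** Fix an integer $n_0\ge2$ and set
$$\lambda=\frac{\omega^2}{2(1+\eta)\ell},\qquad T=\frac\omega\lambda,\qquad n=\lceil n_0\ell\rceil,\qquad\rho=n\Delta.$$
Consider a window $[s_\circ-\rho,s_\circ+\rho]\subset[a,b]$ with $s_\circ\in\rho\mathbb Z$. Let $E(z)=\exp(-\lambda z^2/2+a_1z+a_0)$. Choose the real numbers $a_0,a_1$ so that $\Psi=\Phi+\log E$ vanishes at both ends of the window, and let $\Psi_*$ be its maximum there. We show that $\Psi_*\le2\ell$ for small $\varepsilon$.

Assume $\Psi_*>0$. Since $\Psi''\ge-\lambda$, the node $s_j$ nearest to a maximizer satisfies $\Psi(s_j)\ge\Psi_*-\lambda\Delta^2/8\ge\Psi_*-1$.

Integrate $\omega P(z)E(z)/\cos(\omega z)$ around the rectangle over the window with $|\operatorname{Im}z|\le T$. Its residues are $-(-1)^jP(s_j)E(s_j)$, which all have the same sign. Their sum thus has modulus at least $\eta\varepsilon e^{\Psi_*-1}$. On the contour,
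$$|PE|(s+it)\le Be^{\Psi(s)+\lambda t^2/2}.$$

- On the horizontal sides, $|\cos\omega z|\ge e^{\omega T}/4$ and $\lambda T^2/2-\omega T=-(1+\eta)\ell$. After division by $2\pi$, they contribute at most $8n\varepsilon e^{-\eta\ell}e^{\Psi_*}$.
- On the vertical sides, $\Psi=0$, $|\cos\omega z|=\cosh\omega t$, and $\lambda t^2/2\le\omega|t|/2$. They contribute at most $8B/\pi\le3B$.

Hence
$$\eta\varepsilon e^{\Psi_*-1}\le8n\varepsilon e^{-\eta\ell}e^{\Psi_*}+3B.$$
Since $ne^{-\eta\ell}\to0$, this gives $\Psi_*\le\ell+O(1)\le2\ell$. In particular $\Psi(s_\circ)\le2\ell$. Using $\lambda\rho^2\ge2n_0^2\ell$, we conclude that
$$\int\Phi''(s)\,(\rho-|s-s_\circ|)_+\,ds=\Phi(s_\circ+\rho)-2\Phi(s_\circ)+\Phi(s_\circ-\rho)\ge\lambda\rho^2-4\ell\ge\Big(1-\frac2{n_0^2}\Big)\lambda\rho^2. \tag{8}$$

**Step 3. Spend the entropy budget.** For $s\ge0$, we have $\sum_{j\ge1}j(\rho-|s-j\rho|)_+=s$. Multiply (8) at $s_\circ=j\rho$ by $j$, and sum over the windows contained in $[a,b]$. Since $\rho\to0$ and $\Phi''\ge0$, inequality (5) gives
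$$H\log N\ge\Big(1-\frac2{n_0^2}-o(1)\Big)\frac{\lambda(b^2-a^2)}2,\qquad\frac\lambda2=\frac{\pi^2}{16(1+\eta)^3\varepsilon^2\ell}.$$
Letting $n_0\to\infty$ and $\eta\to0$ proves the lower bounds.

**Step 4. Invert Gaussian smoothing.** For the upper bound, extend $g$ to $\mathbb R^d$ by projecting onto the ball. It remains 1-Lipschitz and is bounded by one. Redefine
$$\omega=\frac{\pi}{2(1-\eta)\varepsilon},\qquad\lambda=\frac{\omega^2}{2(1-\eta)\ell}.$$
For each $u$, choose $f\in\mathcal B_\omega$ within $\pi/(2\omega)=(1-\eta)\varepsilon$ of $s\mapsto g(su)$. Taylor's formula with step $1/\omega$ gives
$$\|f'\|\le1+\pi+\frac{\|f''\|}{2\omega}\le1+\pi+\frac{\|f'\|}2,$$
so $\|f'\|\le9$. Define
$$v=\sum_{j\ge0}\frac{(-1)^jf^{(2j)}}{j!\,(2\lambda)^j}.$$
Bernstein's inequality yields
$$\|v-f\|\le(9/\omega)e^{\omega^2/(2\lambda)}\le6B(\varepsilon/B)^\eta.$$
Since $B\ge2H$, it follows that $\|v\|\le B/H$ for small $\varepsilon$.

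Differentiation $\partial$ is a bounded operator on $\mathcal B_\omega$. By Taylor expansion, Gaussian smoothing with variance $1/\lambda$ acts there as $e^{\partial^2/(2\lambda)}$. Thus $\mathbb E\,v(Y_s)=f(s)$ for $Y_s\sim\mathcal N(s,1/\lambda)$.

**Step 5. Divide the radius among the heads.** Fix $0<\delta<1/10$. Partition $[-\delta,1+\delta]$ into intervals $I_1,\dots,I_H$ at the points $\sqrt{h/H}$, $1\le h<H$. Let $J_h$ be the closed $2\delta$-neighborhood of $I_h$.

Give head $h$ a continuum of records $y\in J_h$, with key $\lambda y$, weight $e^{-\lambda y^2/2}$ and value $v(y)\mathbf 1_{I_h}(y)$. Its attention law at $s$ is that of $Y_s$ conditioned on $J_h$. Its output therefore differs from $\mathbb E[v\mathbf 1_{I_h}(Y_s)]$ by at most
$$(B/H)\,\mathbb P(Y_s\in I_h\mid Y_s\in J_h)\,\mathbb P(Y_s\notin J_h).$$
If $s$ is within $\delta$ of $I_h$, the last factor is at most $2e^{-\lambda\delta^2/2}$. Otherwise, translating $I_h$ by $\delta$ toward $s$ keeps it inside $J_h$ and multiplies the density by at least $e^{\lambda\delta^2/2}$. In that case the middle factor is at most $e^{-\lambda\delta^2/2}$.

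Summing over heads and adding the Gaussian tail outside $[-\delta,1+\delta]$, the output is within $4Be^{-\lambda\delta^2/2}$ of $f$ on $[0,1]$. This is $o(\varepsilon)$, because $\lambda/\ell\to\infty$.

**Step 6. Count the records.** On every $J_h$, the weight ratio is at most $\exp\{\frac\lambda2(1/H+11\delta)\}$. Apply Lemma 7 with $\theta=\varepsilon^2/B$ and a common count for all heads. The resulting keys do not depend on $u$. Then apply Lemma 6 with $\theta=\eta\varepsilon/4$. For small $\varepsilon$, the layer is $\varepsilon$-accurate, has budget at most $B$, and satisfies
$$\log N\le\frac\lambda2\Big(\frac1H+11\delta\Big)+O(\ell),\qquad\frac\lambda2=\frac{\pi^2}{16(1-\eta)^3\varepsilon^2\ell}.$$
All estimates are uniform in $g$. Since $\ell=o(\lambda)$, letting $\delta,\eta\to0$ proves (4). ∎

## F EIGENSPACE RESTRICTION

**Step 1. Construct unrestricted records.** Let $v(x)=(x-2)^3-3(x-2)/m$. For $Y\sim\mathcal N(q,1/m)$, we have $\mathbb E\,v(Y)=(q-2)^3$. For $q\in[1,3]$, conditioning on $Y\in[0,4]$ changes this by $O(e^{-m/4})$.

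Take $m=C\log(1/\varepsilon)$. Apply Lemma 7 on $[0,4]$ with weight $e^{-mx^2/2}$ and $\lambda=m$. It gives $N_0=\varepsilon^{-O(1)}$ bounded pairs $(x_i,v_i)$ whose attention average is within $\varepsilon/2$ of $(q-2)^3$. Define $y_i$ by $\frac12((1+\kappa)x_i-\kappa y_i)=v_i$. Then $|x_i|,|y_i|\le R_1$ for a constant $R_1(\kappa)$.

Add $N_0$ copies of $(-D,D)$, where $D=R_1+1$. For $q\ge1$, head 1 gives these copies mass at most $e^{-m}$. Head 2 gives the original records mass at most $e^{-m}$. The output is thus within $\varepsilon$ of $(q-2)^3+AD/2$.

Translating all records by a vector $(t,t)$ preserves attention and adds $t$ to the output. Take $t=8-AD/2$. All records lie in a box depending only on $\kappa$.

**Step 2. Force a large gain on the line.** Suppose all records satisfy $y=-x$. Put $\lambda=2m/A$ and $\Phi(q)=\log\sum_ie^{mqx_i}+\log\sum_ie^{mqy_i}$. Then $G=\Phi'/\lambda$. Moreover,
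$$\Lambda(t)=\Phi(2+t)-\Phi(2)-t\Phi'(2)$$
equals $\log\mathbb E\,e^{tX}$ for a bounded centered random variable $X$. With $\mu=\lambda/4$, accuracy gives
$$|\Lambda(t)-\mu t^4|\le8\mu\varepsilon|t|\qquad(|t|\le1).$$
Let $\rho=(32\varepsilon)^{1/3}$, and take $\varepsilon$ small enough that $16\rho\le1$. For $\rho\le t\le16\rho$, both $\Lambda(t)$ and $\Lambda(-t)$ lie in $[\frac34\mu t^4,\frac54\mu t^4]$.

Suppose that $\mu(16\rho)^4\le1/2$. Exponentiating gives, on the same range,
$$\tfrac34\mu t^4\le\mathbb E\cosh(tX)-1=\sum_{j\ge1}a_{2j}t^{2j}\le2\mu t^4,\qquad a_{2j}=\frac{\mathbb EX^{2j}}{(2j)!}\ge0. \tag{9}$$
The two endpoints give $a_2\le2\mu\rho^2$ and $a_6\le2\mu/(16\rho)^2$. By Cauchy–Schwarz, $a_4^2\le\frac52a_2a_6$, so $a_4\le\mu/5$.

Now take $t=4\rho$. The quadratic term in (9) is at most $\mu t^4/8$. The terms of degree at least six total at most $4^{-6}\cdot2\mu(16\rho)^4=\mu t^4/8$. The whole sum is then at most $0.45\,\mu t^4$, contradicting (9).

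Hence $\lambda\ge c\,\varepsilon^{-4/3}$. By (5),
$$2\log N\ge\Phi'(3)-\Phi'(1)\ge(2-2\varepsilon)\lambda,$$
which is the required lower bound.

**Step 3. Match the bound on the line.** Use records $\frac2A(w,-w)$ for $w\in[-2,2]$, with weight $\exp\{-\lambda(2w+\frac34|w|^{4/3})\}$. At $q=2+t$, head 1 has density proportional to $\exp\{\lambda(tw-\frac34|w|^{4/3})\}$, and its contribution to the output is $\mathbb E\,w$.

The exponent is strictly concave with maximizer $t^3\in[-1,1]$. Removing the truncation therefore changes the mean by $O(e^{-c\lambda})$, uniformly for $|t|\le1$. By scaling, the untruncated mean is $\lambda^{-3/4}M(\lambda^{1/4}t)$, where $M(r)$ is the mean of the density proportional to $e^{rw-\frac34|w|^{4/3}}$.

For $r>0$, substituting $w=r^3z$ gives the exponent $r^4(z-\frac34|z|^{4/3})$. It has a unique smooth nondegenerate maximum at $z=1$. Laplace's method yields $M(r)=r^3(1+O(r^{-4}))$ as $r\to\infty$. Since $M$ is odd and continuous, $M(r)-r^3$ is bounded. Thus
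$$\mathbb E\,w=t^3+O(\lambda^{-3/4}).$$

Take $\lambda=C\varepsilon^{-4/3}$, and apply Lemma 7 with $v(w)=w$ and $\theta$ a small multiple of $\varepsilon$. Replacing each cell average by its left endpoint keeps the record on the line and costs at most the cell length. This gives $N_0=e^{O(\lambda)}$ records.

Finally, add $N_0$ copies of $\frac2A(-8,8)$. For $q\ge1$, head 1 gives them mass at most $e^{-6\lambda}$, and head 2 gives them mass at least $1-e^{-6\lambda}$. They supply the constant $8$. For large $C$ the total error is at most $\varepsilon$, and $\log N=O(\varepsilon^{-4/3})$. ∎
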